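# Sharp Convergence Rates for Gradient Flows of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the continuous-time Wasserstein gradient flow of an $f$-divergence reaches its target, for every $f\in C^2(0,\infty)$ with $f''>0$. The target is assumed to have a smooth positive density, to satisfy a logarithmic Sobolev inequality, and to have a score of at most linear growth. For all such targets the answer is governed by $\Psi(r)=\int_1^r sf''(s)\,ds$. First, the worst-case mixing time from an initial density ratio bounded by $k$ is of exact order $1+\int_3^k d\ell/(\Psi(\ell)\log\ell)$. Second, the flow converges exponentially in Wasserstein distance from every reference of finite relative entropy if and only if $\int_3^k d\ell/\Psi(\ell)=O(\log k)$. When this condition fails, convergence can be slower than any prescribed rate. Third, we find the rate of the Jensen–Shannon flow from a standard Gaussian reference. If the target is a compactly supported distribution blurred by Gaussian noise of variance $\sigma^2<1$, the squared Wasserstein distance is $t^{-\sigma^2/(1-\sigma^2)+o(1)}$.

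**Running title:** Rates for $f$-divergence flows

## 1 Introduction

An implicit generative model produces samples by transporting a simple reference distribution to a target distribution. One way to build the transport is to move particles along the gradient flow of an $f$-divergence, whose velocity field depends only on a density ratio. Gao, Huang, Jiao and Liu [11] developed a general framework of this kind and implemented it with the Pearson $\chi^2$, Kullback–Leibler (KL), Jensen–Shannon (JS) and logD divergences.

Their long-time guarantee, Theorem 2.1(iii) of [11], gives $\mathcal W_2(\mu_t,\nu)=O(e^{-\lambda t})$ when the energy is $\lambda$-geodesically convex with $\lambda>0$. The later version [12] keeps this hypothesis for general $f$ and notes that a logarithmic Sobolev inequality suffices for KL. This leaves open which divergences give exponential convergence, and how slow the others are.

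In this paper we answer both questions for smooth targets that satisfy a logarithmic Sobolev inequality and have a score of at most linear growth. The class includes every compactly supported distribution convolved with a Gaussian. We give a necessary and sufficient condition for exponential convergence from all references of finite relative entropy. The condition involves only the behaviour of $f$ at infinity, and it is the same for every target in the class. It holds for $\chi^2$, KL and logD, and it fails for JS. We also determine the worst-case mixing time up to constants for every $f$ with $f''>0$, and the polynomial rate of the JS flow from a Gaussian reference to a blurred target with lighter tails.

The upper bounds come from an estimate of how long mass can stay above each level of the density ratio. The lower bounds come from references that carry a small steady flux through all levels at once. Both arguments produce the same integrals, with no monotonicity or regular-variation assumption on $\Psi(r)/r$.

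## 2 Notation, background and theory

The target is $\nu=e^{-V}dx$, a probability measure on $\mathbb R^m$ with $V$ smooth. We write $L=\Delta-\nabla V\cdot\nabla$ and $\|\cdot\|_1=\|\cdot\|_{L^1(\nu)}$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. Throughout, $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=0$. Define

$$
\Psi(r)=\int_1^r sf''(s)\,ds,\qquad
\tau(k)=\int_3^k\frac{d\ell}{\Psi(\ell)\log\ell},\qquad
\Lambda(k)=\int_3^k\frac{d\ell}{\Psi(\ell)} .
$$

### 2.1 Gradient flows of $f$-divergences

Write $\mu_t=r_t\nu$. The velocity field of the flow is $-f''(r_t)\nabla r_t$ [11, Lemma 2.2], so the continuity equation becomes

$$
\partial_t r=L\Psi(r). \tag{1}
$$

Suppose first that $r_0$ takes values in a compact subinterval of $(0,\infty)$. Then (1) has a unique solution $r_t=S_tr_0$ in $C([0,\infty);L^2(\nu))\cap L^2_{\rm loc}([0,\infty);H^1(\nu))$ with values in that interval. We use three standard facts; see [2, Section 3] and [7, 9].

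**(F1)** $S_t$ conserves mass, fixes constants, and satisfies $\|(S_tg-S_t\tilde g)_+\|_1\le\|(g-\tilde g)_+\|_1$.

**(F2)** If $\beta$ is convex and $\beta'$ is locally Lipschitz on $(0,\infty)$, then
$$
\int\beta(r_T)\,d\nu+\int_0^T\!\!\int\nabla\beta'(r_t)\cdot\nabla\Psi(r_t)\,d\nu\,dt=\int\beta(r_0)\,d\nu .
$$

**(F3)** If $\Psi(g)\in H^1(\nu)$ and $L\Psi(g)\in L^2(\nu)$, then $\|S_tg-g\|_1\le t\|L\Psi(g)\|_1$.

For (F3), recall that the resolvents $R_s=(I-sL\Psi)^{-1}$ are $L^1$ contractions, that $S_t=\lim_n R_{t/n}^n$, and that $g=R_s(g-sL\Psi(g))$.

By (F1), $S_t$ extends uniquely to a strongly continuous contraction semigroup on the nonnegative functions in $L^1(\nu)$, and (F1) remains true. **This extension is what we mean by the flow from a general absolutely continuous reference.** For KL it is the Fokker–Planck semigroup. For JS and logD, $\Psi$ is Lipschitz, so the extension solves (1) in the sense of distributions.

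We track the excess above level $\ell$, the squared Hellinger distance and the relative entropy:

$$
E_t(\ell)=\int(r_t-\ell)_+\,d\nu,\qquad H_t=\int(\sqrt{r_t}-1)^2d\nu,\qquad K_t=\int r_t\log r_t\,d\nu .
$$

For $b\ge1$, let $\beta_b''(r)=r^{-1}\mathbf 1_{r<b}$ and $\beta_b(1)=\beta_b'(1)=0$. Taylor's formula gives

$$
K_t=\int\beta_b(r_t)\,d\nu+\int_b^\infty E_t(\ell)\,\frac{d\ell}{\ell},\qquad 0\le\beta_b(r)\le C_b(\sqrt r-1)^2. \tag{2}
$$

By (F2), approximation and (2), the quantities $E_t(\ell)$, $H_t$, $K_t$ and $\mathrm{TV}(\mu_t,\nu)$ are nonincreasing in $t$. We also have

$$
\mathrm{TV}(\mu_t,\nu)^2\le H_t\le\min(2,K_t),\qquad E_t(2)\le2H_t,\qquad E_t(k)\le \frac{K_t}{\log k}\quad(k>1). \tag{3}
$$

### 2.2 Assumptions on the target

**(A1)** $\mathrm{Ent}_\nu(w^2)\le C_{\rm LS}\int|\nabla w|^2d\nu$ for all $w\in H^1(\nu)$.

**(A2)** $|\nabla V(x)|\le C(1+|x|)$.

Assumption (A1) implies the Poincaré inequality with constant $C_{\rm LS}/2$, the transport inequality $\mathcal W_2^2(\mu_t,\nu)\le C_{\rm LS}K_t$, and $\int e^{c|x|^2}d\nu<\infty$ for some $c>0$ [4, 23]. The last fact and Jensen's inequality give, for every measurable set $A$,

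$$
\int_A(1+|x|^2)\,d\nu\le C\,\nu(A)\log\frac e{\nu(A)} . \tag{4}
$$

We also use the following known measure–capacity inequality [6, 21].

**Lemma 2.1.** *Assume (A1). If $w\in H^1(\nu)$ vanishes on a set of measure at least $1/2$ and $w\ge1$ on $A$, then*
$$
\nu(A)\log\frac1{\nu(A)}\le2C_{\rm LS}\int|\nabla w|^2d\nu .
$$

### 2.3 Time spent above a level

All our upper bounds follow from the next proposition.

**Proposition 2.1.** *Assume (A1). Let $r_0$ be a probability density with respect to $\nu$, and let $T>0$.*

*(i) For $2\le a<b\le k$,*
$$
E_T(b)\le E_0(k)+\frac{2C_{\rm LS}}T\,E_0(a)\int_b^k\frac{d\ell}{(\Psi(\ell)-\Psi(a))\log\ell}.
$$

*(ii) For $k\ge3$, with $C_f$ depending only on $f$,*
$$
H_T\le5E_0(k)+\frac{C_fC_{\rm LS}}T\,(1+\tau(k))\,H_0 .
$$

Part (ii) shows that $H_t\to0$ for every $f$ and every reference. By (2), also $K_t\to0$ whenever $K_0<\infty$. So only the speed of convergence is in question.

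### 2.4 Profiles with a steady flux

For $y>0$, let $\theta_y(s)=s-s^2/(4y)$ on $[0,2y]$ and $\theta_y(s)=y$ for $s\ge 2y$. Then $\min(s/2,y)\le\theta_y(s)\le\min(s,y)$.

**Lemma 2.2.** *Assume (A1) and (A2). There is a smooth function $h\ge0$ with the following properties, where $\alpha(y)=\nu(h>y)$.*

*(i) For all large $y$, $|x|^2\ge c\log y$ on $\{h>y\}$.*

*(ii) For all large $y$, $\alpha(y)\ge c/(y\log y)$ and $\alpha(y)\log(1/\alpha(y))\le C/y$.*

*(iii) For all $y>0$, $\theta_y(h)\in H^1(\nu)$, $L\theta_y(h)\in L^2(\nu)$ and $\|L\theta_y(h)\|_1\le2$.*

Put $P(\ell)=\Psi(\ell)-\Psi(1/2)$, so that $\Psi\le P\le C\Psi$ on $[3,\infty)$. For $J>0$ and $k\ge3$, define $g=g_{J,k}$ by

$$
P(g)=J\,\theta_{P(k)/J}(h).
$$

Then $1/2\le g\le k$, and for $1/2<\ell<k$,

$$
\{h>2P(\ell)/J\}\subset\{g>\ell\}\subset\{h>P(\ell)/J\}. \tag{5}
$$

Lemma 2.2(iii) and (F3) give

$$
\|S_tg-g\|_1\le2Jt. \tag{6}
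$$

Thus $g$ changes at rate at most $2J$, however much mass it holds.

## 3 Sharp rates for $f$-divergence flows

Let $T_{\rm mix}(k)$ be the infimum of the times $t$ such that $\mathrm{TV}(\mu_t,\nu)\le1/8$ for all references with $r_0\le k$. The value $k=\infty$ allows all absolutely continuous references.

**Theorem 3.1.** *Under (A1) and (A2), for all $k\in[3,\infty]$,*
$$
c_{f,\nu}\,(1+\tau(k))\le T_{\rm mix}(k)\le C_fC_{\rm LS}\,(1+\tau(k)).
$$
*The upper bound needs only (A1). In particular, under (A1) and (A2), the flow mixes in a time independent of the reference if and only if $\tau(\infty)<\infty$.*

Exponential convergence is governed by the condition

$$
\Lambda(k)=O(\log k)\quad\text{as }k\to\infty. \tag{E}
$$

**Theorem 3.2.**

*(i) Suppose that (E) and (A1) hold. There is $c_f>0$, depending only on $f$, such that every reference with $K_0<\infty$ satisfies*
$$
\mathcal W_2^2(\mu_t,\nu)\le C_{\rm LS}K_t\le2C_{\rm LS}\,e^{-c_ft/C_{\rm LS}}K_0 .
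$$

*(ii) Suppose that (E) fails and that (A1) and (A2) hold. For every positive function $\varepsilon(t)\to0$ there is a reference with $K_0<\infty$ such that*
$$
\mathcal W_2(\mu_t,\nu)\ge\varepsilon(t)\quad\text{for all large }t .
$$

Over references of finite entropy there is therefore no intermediate regime. Either the entropy decays at a uniform exponential rate, or no rate holds at all.

The references in part (ii) are constructed for the purpose. For the JS divergence,
$$
f(r)=r\log r-(r+1)\log\tfrac{r+1}2,\qquad \Psi(r)=\log\tfrac{1+r}2,
$$
ordinary references are already slow, and the rate is set by the tail of the initial ratio.

**Theorem 3.3.** *Consider the JS flow under (A1) and (A2). Suppose that $u=\log r_0$ is smooth and $|\nabla u|^2+|\Delta u|\le C(1+|x|^2)$. Let $N(k)=\nu(r_0>k)$ and $\gamma>0$.*

*(i) If $N(k)=k^{-1-\gamma+o(1)}$ as $k\to\infty$, then $\mathcal W_2^2(\mu_t,\nu)=t^{-\gamma+o(1)}$ as $t\to\infty$.*

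*(ii) If $N(k)\asymp k^{-1-\gamma}(\log k)^\kappa$ for large $k$ and some $\kappa\in\mathbb R$, then for large $t$,*
$$
H_t\asymp t^{-\gamma}(\log t)^{\kappa-2\gamma},\qquad
\mathcal W_2^2(\mu_t,\nu)\asymp K_t\asymp t^{-\gamma}(\log t)^{\kappa+1-2\gamma}.
$$

The JS divergence is comparable to $H_t$, so part (ii) also gives the order of the loss that the flow minimizes.

## 4 Related works

Exponential convergence under geodesic convexity is part of the general theory in [1]. For KL, Theorem 3.2(i) is the classical entropy decay under a logarithmic Sobolev inequality [4]. Chewi et al. [8] proved uniform exponential ergodicity of the $\chi^2$ flow, and for that divergence they need only a Poincaré inequality. Dolbeault et al. [10] related the decay of (1) with power nonlinearities to functional inequalities and capacity criteria. Iacobelli, Patacchini and Santambrogio [18] treated negative powers on bounded domains. To our knowledge, neither a necessary and sufficient condition on $f$ nor matching bounds for general $f$ were known.

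For the JS flow, the closest work is that of Huang and Zhang [17]. They study the same equation for the ratio by $L^1$ semigroup methods and prove convergence to the target. Theorem 3.3 gives the rate for a class of unbounded initial ratios. Arjovsky and Bottou [3] showed that the JS objective of generative adversarial networks [16] has vanishing gradients when the two supports are disjoint. Theorem 3.3 exhibits a quantitative obstruction for two smooth positive densities.

Several tools are borrowed. Level truncation combined with capacity estimates goes back to Maz'ya [21], and Lemma 2.1 is a form of the criterion in [6]. The integral $\tau$ is a nonlinear analogue of the average-conductance and spectral-profile bounds for Markov chains [15, 20]. Such bounds need not be sharp in general [19]. Under (A2), Lemma 2.2 supplies one nested family of sets that attains the capacity bound at every scale, which makes our bound sharp. The function $h$ is modelled on the Evans potential of a parabolic surface [22].

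Our lower bounds concern the exact flow. They are separate from the failures of forward Euler discretization found by Xu and Li [24].

## 5 Examples

### 5.1 Common divergences

Under (A1) and (A2), Theorems 3.1 and 3.2 give the following table. The logD divergence [13] has $f(r)=(r+1)\log(r+1)-2\log2$.

| Divergence | $\Psi(r)$ | Order of $T_{\rm mix}(k)$ as $k\to\infty$ | Exponential from every finite-entropy reference |
|---|---|---|---|
| Pearson $\chi^2$ | $r^2-1$ | $1$ | yes |
| KL | $r-1$ | $\log\log k$ | yes |
| logD | $r-1-\log\frac{1+r}2$ | $\log\log k$ | yes |
| Squared Hellinger | $\sqrt r-1$ | $\sqrt k/\log k$ | no |
| JS | $\log\frac{1+r}2$ | $k/\log^2k$ | no |

If $\Psi(r)\asymp r(\log r)^\zeta$ at infinity, then (E) holds exactly when $\zeta\ge0$, and $T_{\rm mix}(\infty)<\infty$ exactly when $\zeta>0$. So KL lies on the boundary of both properties.

Condition (E) is strictly weaker than a bound $\Psi(r)\ge cr$ at infinity. Let $b_n=\exp(2^n)$ for $n\ge2$. Take a smooth $\Psi$ with $\Psi'>0$ that equals $r-1$ outside the intervals $[b_n,2b_n\log b_n]$ and satisfies $\Psi(b_n\log b_n)\le2b_n$. The $n$th interval contributes $O(2^n)$ to $\Lambda$. Hence (E) holds, although $\liminf_{r\to\infty}\Psi(r)/r=0$.

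### 5.2 Data near a compact set

Let $\nu=\rho*\mathcal N(0,\sigma^2I)$ with $0<\sigma<1$, where $\rho$ is any compactly supported probability measure, for instance one on a low-dimensional manifold. Let $\mu_0=\mathcal N(0,I)$.

Assumption (A1) holds by [5]. The Hessian of $V$ is bounded, because it equals $\sigma^{-2}I$ minus $\sigma^{-4}$ times a posterior covariance on the support of $\rho$. This gives (A2) and the hypothesis on $u$ in Theorem 3.3.

Since $V(x)=|x|^2/(2\sigma^2)+O(1+|x|)$, the set $\{r_0>k\}$ lies between the exteriors of two balls of radii $R_k\pm O(1)$, where $R_k^2=2\sigma^2\log k/(1-\sigma^2)$. Hence $N(k)=k^{-1/(1-\sigma^2)+o(1)}$, and the JS flow satisfies

$$
\mathcal W_2^2(\mu_t,\nu)=t^{-\gamma+o(1)},\qquad\gamma=\frac{\sigma^2}{1-\sigma^2}.
$$

The exponent tends to zero with the noise level. For the same pair of distributions, the $\chi^2$, KL and logD flows converge exponentially.

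When $\rho=\delta_0$, the Gaussian tail formula gives $N(k)\asymp k^{-1-\gamma}(\log k)^{m/2-1}$. The JS flow from $\mathcal N(0,I)$ to $\mathcal N(0,\sigma^2I)$ therefore satisfies

$$
\mathcal W_2^2(\mu_t,\nu)\asymp t^{-\gamma}(\log t)^{m/2-2\gamma}.
$$

## 6 Conclusion and future work

For targets satisfying (A1) and (A2) and references of finite entropy, the convexity hypothesis of [11] can be replaced by (E), and by no weaker condition on $f$. Three of the four divergences used there converge exponentially. The JS flow does not, even between two Gaussians.

Our results are for the population flow in continuous time. The constants in Proposition 2.1, in Theorem 3.2(i) and in the upper bound of Theorem 3.1 do not depend on the dimension except through $C_{\rm LS}$. The constants in the lower bounds may depend on the target. It would be useful to know how the rates change for targets with other tails, and when a regularized estimate of the ratio replaces the exact one.

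## 7 Appendix

We prove the results in the order in which they were stated.

### 7.1 Proof of Lemma 2.1

Since $w$ vanishes on a set of measure at least $1/2$, the Cauchy–Schwarz inequality gives $(\int w\,d\nu)^2\le\frac12\int w^2d\nu$. Hence
$$
\int w^2d\nu\le2\,\mathrm{Var}_\nu(w)\le C_{\rm LS}\int|\nabla w|^2d\nu .
$$
We may assume $\nu(A)>0$. Put $G=\mathbf 1_A\log(1/\nu(A))$, so that $\int e^Gd\nu\le2$. The variational formula for entropy gives
$$
\nu(A)\log\frac1{\nu(A)}\le\int w^2G\,d\nu\le\mathrm{Ent}_\nu(w^2)+\log2\int w^2d\nu\le2C_{\rm LS}\int|\nabla w|^2d\nu .\qquad\square
$$

### 7.2 Proof of Proposition 2.1

Both inequalities are preserved under $L^1(\nu)$ limits of $r_0$. We may therefore assume that $r_0$ is bounded above and away from zero.

(i) Fix $\ell>a$ and put $\delta=\Psi(\ell)-\Psi(a)$. Define
$$
w(r)=\min\{1,(\Psi(r)-\Psi(a))_+/\delta\},\qquad\beta(r)=\int_0^rw(s)\,ds .
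$$
Then $\beta$ is convex, $0\le\beta(r)\le(r-a)_+$, and $\nabla\beta'(r_t)\cdot\nabla\Psi(r_t)=\delta\,|\nabla w(r_t)|^2$. By (F2),
$$
\int_0^\infty\!\!\int|\nabla w(r_t)|^2d\nu\,dt\le E_0(a)/\delta .
$$
Markov's inequality gives $\nu(r_t>a)\le1/2$ and $\nu(r_t>\ell)\le1/\ell$. Applying Lemma 2.1 to $w(r_t)$ and $\{r_t>\ell\}$, we obtain
$$
\int_0^\infty\nu(r_t>\ell)\,dt\le\frac{2C_{\rm LS}E_0(a)}{(\Psi(\ell)-\Psi(a))\log\ell}.
$$
Now $E_t(b)=E_t(k)+\int_b^k\nu(r_t>\ell)\,d\ell$ and $E_t(k)\le E_0(k)$. Therefore
$$
\frac1T\int_0^TE_t(b)\,dt\le E_0(k)+\frac{2C_{\rm LS}}TE_0(a)\int_b^k\frac{d\ell}{(\Psi(\ell)-\Psi(a))\log\ell}. \tag{7}
$$
Since $E_t(b)$ is nonincreasing, (i) follows.

(ii) Let $z_t=\min(3,\max(r_t,1/2))$. Its mean is
$$
\bar z_t=1+\int(1/2-r_t)_+\,d\nu-E_t(3).
$$
If $\bar z_t\le1$, then $(\bar z_t-1)^2\le E_t(3)^2\le E_t(3)$.

If $\bar z_t>1$, then $\bar z_t-1\le\frac12\nu(r_t<1/2)$. On the set $\{r_t<1/2\}$ we have $|z_t-\bar z_t|>1/2$, so this set has measure at most $4\,\mathrm{Var}_\nu(z_t)$. Since also $\bar z_t-1\le1/2$, we get $(\bar z_t-1)^2\le\mathrm{Var}_\nu(z_t)$.

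In both cases $\int(z_t-1)^2d\nu\le2\,\mathrm{Var}_\nu(z_t)+E_t(3)$. The pointwise bound $(\sqrt{r_t}-1)^2\le4(z_t-1)^2+(r_t-3)_+$ then gives
$$
H_t\le8\,\mathrm{Var}_\nu(z_t)+5E_t(3). \tag{8}
$$

Apply (F2) with $\beta''=\mathbf 1_{[1/2,3]}$ and $\beta(1)=\beta'(1)=0$. This function satisfies $\beta(r)\le C(\sqrt r-1)^2$, and $\Psi'$ has a positive minimum on $[1/2,3]$. With the Poincaré inequality, we obtain
$$
\int_0^\infty\mathrm{Var}_\nu(z_t)\,dt\le C_fC_{\rm LS}H_0 .
$$
Finally, average (8) over $[0,T]$ and use (7) with $a=2$ and $b=3$. Since $E_0(2)\le2H_0$, $\Psi(\ell)-\Psi(2)\ge c\,\Psi(\ell)$ for $\ell\ge3$, and $H_t$ is nonincreasing, (ii) follows. $\square$

### 7.3 Proof of Lemma 2.2

**Construction.** Fix a smooth $\omega\ge0$ supported in the unit ball $B_1$, with $\int\omega\,d\nu=1$. For $n\ge2$, solve $Lh_n=\omega$ in $B_n$ with constant boundary values, and add a constant so that $\min h_n=0$. By the maximum principle, the minimum is attained in $\overline{B_1}$.

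The Harnack inequality for equations with a bounded source [14, Theorems 8.17 and 8.18] bounds $h_n$ on each compact set, uniformly in large $n$. By interior elliptic estimates, a subsequence converges to a smooth $h\ge0$ with $Lh=\omega$ on $\mathbb R^m$.

**Gradient bound.** For $|x|>2$, we have $Lh=0$ on the ball of radius $(1+|x|)^{-1}$ about $x$. After rescaling this ball to unit radius, (A2) bounds the drift uniformly in $x$. The Harnack inequality and the interior gradient estimate give $|\nabla h(x)|\le C(1+|x|)h(x)$. Hence, on all of $\mathbb R^m$,
$$
|\nabla h|\le C(1+|x|)(1+h). \tag{9}
$$
Integrating along rays gives $\log(1+h)\le C(1+|x|^2)$, which proves (i).

**Flux identity.** Let $\xi:[0,\infty)\to[0,1]$ be Lipschitz and nonincreasing, with compact support. Test $Lh=\omega$ against $\chi_n\xi(h)$, where $\chi_n$ is a cutoff equal to one on $B_n$ with $|\nabla\chi_n|\le1$. By (9), the term containing $\nabla\chi_n$ is at most $C\int_{|x|>n}(1+|x|)\,d\nu$, which tends to zero. Thus
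$$
\int-\xi'(h)\,|\nabla h|^2d\nu=\int\xi(h)\,\omega\,d\nu\le1. \tag{10}
$$
We have $L\theta_y(h)=\theta_y'(h)\omega+\theta_y''(h)|\nabla h|^2$ almost everywhere. The integrability claims in (iii) follow from (9), and the $L^1$ bound follows from (10) with $\xi=\theta_y'$.

**Level sets.** Let $y\ge\max(1,\max_{\overline{B_1}}h)$. Take $\xi=1$ on $[0,y]$, decreasing linearly to zero at $2y$. Then (10) gives
$$
\int_{\{y<h<2y\}}|\nabla h|^2d\nu=y. \tag{11}
$$
By (9) and (4), the left side is at most $Cy^2\alpha(y)\log(e/\alpha(y))$. The function $s\log(e/s)$ is increasing on $(0,1]$, so $\alpha(y)\ge c/(y\log y)$ for large $y$.

For the other bound, apply Lemma 2.1 to $w=\min\{1,(2h/y-1)_+\}$. For large $y$, this function vanishes on a set of measure at least $1/2$. By (11) with $y/2$ in place of $y$, we have $\int|\nabla w|^2d\nu=2/y$. This proves (ii). $\square$

### 7.4 Proof of Theorem 3.1

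**Upper bound.** If $r_0\le k$, then $E_0(k)=0$. Proposition 2.1(ii) and (3) give
$$
\mathrm{TV}(\mu_T,\nu)^2\le2C_fC_{\rm LS}(1+\tau(k))/T .
$$
For $k=\infty$, use instead that $E_0(k')\to0$ as $k'\to\infty$.

**Lower bound.** By monotonicity in $k$, it suffices to treat finite $k$. Let $M(J)=\int g_{J,k}\,d\nu$. For $J$ below a constant independent of $k$, (5) and Lemma 2.2(ii) give
$$
M(J)\ge\int_3^k\alpha(2P(\ell)/J)\,d\ell\ge cJ\int_3^k\frac{d\ell}{\Psi(\ell)\log(2P(\ell)/J)} .
$$
Keep only the levels with $\ell\ge J^{-1/2}$ and $\Psi(\ell)\le\ell^2$. For these, $\log(2P(\ell)/J)\le C\log\ell$. The discarded levels contribute at most $J^{-1/2}/\Psi(3)+\int_3^\infty\ell^{-2}d\ell$ to $\tau(k)$. Therefore
$$
M(J)\ge c_1J\tau(k)-C_1\sqrt J .
$$

Suppose that $\tau(k)$ exceeds a sufficiently large constant $\tau_0$. Then $M(J_1)\ge1$ for $J_1=2/(c_1\tau(k))$. The function $M$ is continuous and tends to $1/2$ as $J\to0$. Hence $M(J)=1$ for some $J\le J_1$.

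Take $r_0=g_{J,k}\le k$. After increasing $\tau_0$ if necessary, (5) gives
$$
\mathrm{TV}(\mu_0,\nu)=\int(1-r_0)_+\,d\nu\ge\tfrac13\,\nu\big(h\le P(2/3)/J\big)\ge\tfrac14 .
$$
By (6), $\mathrm{TV}(\mu_t,\nu)\ge1/4-Jt$. Thus $T_{\rm mix}(k)\ge1/(8J)\ge c_1\tau(k)/16$.

If $\tau(k)\le\tau_0$, use $T_{\rm mix}(k)\ge T_{\rm mix}(3)>0$. Positivity follows from strong continuity of the flow, applied to $r_0=3\cdot\mathbf 1_A$ with $\nu(A)=1/3$. $\square$

### 7.5 Proof of Theorem 3.2(i)

Proposition 2.1 depends on time only through $T/C_{\rm LS}$, so we may take $C_{\rm LS}=1$. All constants below depend only on $f$.

Let $\Lambda(k)\le A\log k$ for $k\ge3$. Since $\Psi$ is increasing, $\Psi(b)\ge(b-3)/(A\log b)$. Choose $b_0\ge9$ such that, for all $b\ge b_0$,
$$
\max\{\Psi(3),2\Psi(2)\}\le b^{3/4}\le\Psi(b)/2 .
$$
For $b\ge b_0$, put $a=\min\{\sqrt b,\Psi^{-1}(b^{3/4})\}$. Then $a\ge3$.

**Step 1.** We claim that
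$$
E_1(a)\le E_0(\sqrt b)+4b^{-1/4}E_0(2). \tag{12}
$$
If $a=\sqrt b$, this follows from monotonicity in time. Otherwise $\Psi(a)-\Psi(2)\ge b^{3/4}/2$, and (12) follows from Proposition 2.1(i) with $T=1$ and the three levels $2<a<\sqrt b$.

**Step 2.** Let $n\ge2$ be an integer. For $\ell\ge b$ we have $\Psi(\ell)-\Psi(a)\ge\Psi(\ell)/2$. Hence
$$
\int_b^{b^n}\frac{d\ell}{(\Psi(\ell)-\Psi(a))\log\ell}\le\frac{2\Lambda(b^n)}{\log b}\le2An .
$$
Apply Proposition 2.1(i) from time $1$ with the levels $a<b<b^n$, and insert (12). This gives
$$
E_{T+1}(b)\le E_0(b^n)+\frac{Cn}T\Big(E_0(\sqrt b)+b^{-1/4}E_0(2)\Big).
$$
Integrate against $db/b$ over $[b_0,\infty)$. Changing variables in the first two terms and using (2) and (3), we obtain
$$
\int_{b_0}^\infty E_{T+1}(b)\,\frac{db}b\le\Big(\frac1n+\frac{Cn}T\Big)K_0 .
$$

**Step 3.** By (2), (3) and Proposition 2.1(ii), for every $k\ge3$,
$$
K_{T+1}\le\Big(\frac1n+\frac{Cn}T+\frac C{\log k}+\frac{C(1+\tau(k))}T\Big)K_0 .
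$$
Choose first $n$ and $k$, and then $T$, so that the bracket is at most $1/2$. Iteration and monotonicity give $K_t\le2\cdot2^{-t/(T+1)}K_0$. The Wasserstein bound follows from the transport inequality. $\square$

### 7.6 Proof of Theorem 3.2(ii)

Since (E) fails, there is a sequence $k\to\infty$ along which $\Lambda(k)/\log k\to\infty$. Fix $\eta\in(0,1)$ and $T>0$. Put
$$
J=\eta/\Lambda(k),\qquad g=g_{J,k}.
$$
Along the sequence, $J\log k\to0$. Below, $k$ is large depending on $\eta$ and $T$, while the constants do not depend on $\eta$ or $T$.

**Mass and entropy of $g$.** By (5) and Lemma 2.2(ii),
$$
\int_3^k\nu(g>\ell)\,d\ell\le\frac{CJ\Lambda(k)}{\log\big(1/\alpha(P(3)/J)\big)}\longrightarrow0 .
$$
The integral over $1/2<\ell<3$ tends to zero by (5) and dominated convergence. Hence $\int(g-1/2)\,d\nu\to0$.

In particular $\int g\,d\nu\le1$, so $\nu(g>\ell)\le1/\ell$. The function $s\log(1/s)$ is increasing near zero. Therefore (5) and Lemma 2.2(ii) give $\nu(g>\ell)\log\ell\le CJ/\Psi(\ell)$ for $3\le\ell<k$, and
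$$
\int_3^\infty\nu(g>\ell)\log\ell\,d\ell\le C\eta. \tag{13}
$$

**Distance from the target.** For a fixed $R>0$, define the $1$-Lipschitz function
$$
F(x)=\min\{(|x|-R)_+,\sqrt{\log k}\}.
$$
Consider the levels $\ell\in[3,k)$ with $\Psi(\ell)\le k^2$, and put $y_\ell=2P(\ell)/J$. The numbers $y_\ell$ tend to infinity uniformly. Since $\Lambda(k)\le k/\Psi(3)$, they satisfy $y_\ell\le Ck^3/\eta$, and so $\log y_\ell\le C\log k$ for large $k$.

By Lemma 2.2(i), for large $k$ we have $F^2\ge c\log y_\ell$ on $\{h>y_\ell\}$, with $c$ independent of $R$. By (5) and Lemma 2.2(ii),
$$
\int_{\{g>\ell\}}F^2d\nu\ge\frac c{y_\ell}\ge\frac{cJ}{\Psi(\ell)} .
$$
The omitted levels contribute at most $1/k$ to $\Lambda(k)$. Integrating in $\ell$ therefore gives $\int F^2g\,d\nu\ge c_1\eta$, with $c_1$ independent of $R$. By (6), for $t\le T$ and large $k$,
$$
\int F^2\,S_tg\,d\nu\ge c_1\eta-2JT\log k\ge c_1\eta/2 .
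$$

Choose $R$, before $k$, so that $\int(|x|-R)_+^2d\nu\le c_1\eta/8$. If a probability density satisfies $r_0\ge g$, then $r_t\ge S_tg$ by (F1). Thus, for $t\le T$,
$$
\mathcal W_2(\mu_t,\nu)\ge\|F\|_{L^2(\mu_t)}-\|F\|_{L^2(\nu)}\ge\sqrt{c_1\eta/8}. \tag{14}
$$

**One reference for all large times.** Let $\eta_n=2^{-n}$ for $n\ge1$. Choose $T_n\uparrow\infty$ such that $\varepsilon(t)\le\sqrt{c_1\eta_{n+1}/8}$ for all $t\ge T_n$. Let $g_n$ be a profile as above for $(\eta_n,T_n)$, with $\int(g_n-1/2)\,d\nu\le2^{-n-2}$. Set
$$
r_0=\max\{s,\ \sup_ng_n\}.
$$
Its integral is continuous in $s$, at most $3/4$ for $s=1/2$, and at least $1$ for $s=1$. Choose $s$ so that the integral equals $1$.

For $\ell\ge3$ we have $\nu(r_0>\ell)\le\sum_n\nu(g_n>\ell)$, so (13) shows that $K_0<\infty$. For $t\in[T_n,T_{n+1}]$, inequality (14) applied to $g_{n+1}$ gives $\mathcal W_2(\mu_t,\nu)\ge\varepsilon(t)$. $\square$

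### 7.7 Proof of Theorem 3.3

For JS, $1+\tau(k)\asymp k/\log^2k$ for $k\ge3$.

**Upper bounds.** Suppose that $N(k)\le Ck^{-1-\gamma}(\log k)^\kappa$ for $k\ge3$, and put $\phi(k)=k^{-\gamma}(\log k)^\kappa$. Then
$$
E_0(k)=\int_k^\infty N(\ell)\,d\ell\le C\phi(k),\qquad\int_k^\infty E_0(\ell)\,\frac{d\ell}\ell\le C\phi(k).
$$
Choose $B$ such that $\phi(2^{j-1})\le B\phi(2^j)$ for all $j\ge3$. Let $t_2=0$ and $t_j=t_{j-1}+D\,2^j/j^2$. If the constant $D$ is large enough, Proposition 2.1(ii) started at time $t_{j-1}$ gives
$$
H_{t_j}\le C\phi(2^j)+\frac1{2B}H_{t_{j-1}} .
$$
By induction, $H_{t_j}\le C\phi(2^j)$. Since $t_j\asymp2^j/j^2$, we obtain $H_t\le C\phi(k)$ with $k=t\log^2t$, for large $t$.

For $\ell\ge3$ we have $E_t(\ell)\le\min\{2H_t,E_0(\ell)\}$. So (2) gives
$$
K_t\le CH_t\log k+\int_k^\infty E_0(\ell)\,\frac{d\ell}\ell\le C\phi(k)\log k .
$$
With the transport inequality, this proves the upper bounds in (ii). For (i), apply the same argument with $\kappa=0$ and any positive exponent smaller than $\gamma$.

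**Mass left in the tail.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\log2,\infty)$. For $k\ge3$, put
$$
\varphi=\chi(u-\log k),\qquad A=\{r_0>2k\}.
$$
The hypotheses give $|\nabla\varphi|^2+|L\varphi|\le C(1+|x|^2)\mathbf 1_{\{r_0>k\}}$. By (4),
$$
\|L\varphi\|_1\le CN(k)\log(e/N(k)).
$$
For $0<b<1$, define $g$ by
$$
\Psi(g)=\Psi(b)+(\Psi(k)-\Psi(b))\,\varphi .
$$
Then $b\le g\le k$, $g=k$ on $A$, and $g\le r_0+b$. Also $\Psi(k)-\Psi(b)\le\log(1+k)$. Apply (F1) and (F3), and let $b\to0$. This yields
$$
\mu_t(A)\ge kN(2k)-Ct\,(\log k)\,N(k)\log\frac e{N(k)}. \tag{15}
$$

In case (ii), take $k=D't\log^2t$ with $D'$ a large constant. In case (i), take $k=t^{1+\delta}$ with any fixed $\delta>0$. In both cases, (15) gives
$$
\mu_t(A)\ge\tfrac12kN(2k)\quad\text{for large }t .
$$
Since $\nu(A)=N(2k)$, it follows that
$$
H_t\ge\big(\sqrt{\mu_t(A)}-\sqrt{\nu(A)}\big)^2\ge ckN(2k).
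$$

**Transport cost.** Choose $M$ such that $\nu(|x|^2>M\log k)\le Ck^{-1-\gamma}$. Let $A'$ be the open neighbourhood of $A$ of radius $d=\epsilon\sqrt{\log k}$, where $0<\epsilon<1$ is fixed.

Suppose that $x\in A'$ and $|x|^2\le M\log k$. On a segment of length less than $d$ from $x$ to $A$, we have $|\nabla u|\le C_M\sqrt{\log k}$. Hence $u(x)>(1-C_M\epsilon)\log k$. For $\epsilon$ small enough and $k$ large,
$$
\nu(A')\le N(k^{1-C_M\epsilon})+Ck^{-1-\gamma}\le k^{-\gamma-1/2}=o(kN(2k)).
$$
Every coupling of $\mu_t$ and $\nu$ moves mass at least $\mu_t(A)-\nu(A')$ over a distance at least $d$. Therefore
$$
C_{\rm LS}K_t\ge\mathcal W_2^2(\mu_t,\nu)\ge c\,kN(2k)\log k .
$$
Substituting $k=D't\log^2t$ proves the lower bounds in (ii). Substituting $k=t^{1+\delta}$ and letting $\delta\to0$ proves the lower bound in (i). $\square$
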